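# Absolute Continuity of Adjoint Variables in Control Problems with State-variable Inequality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nagahisa proved that the adjoint variables of a state-constrained optimal control problem can be taken absolutely continuous if the linearized system satisfies a uniform $L^2$ estimate. We replace this estimate by a weaker condition. It is necessary and sufficient for every constraint measure compatible with the adjoint equation and the minimum condition to be absolutely continuous inside the time interval. The condition follows from a pointwise test when the control set is compact and the data are tame in the control, for example analytic, or polynomial in a semialgebraic control with Lipschitz coefficients. The test asks for a line that is tangent to the convexified velocity set and crosses the active constraints. It involves no rank condition on the control derivative, no Legendre condition and no assumption on the contact set. For tame problems with smooth coefficients and constraints of arbitrary order, we exclude singular continuous measures under a uniqueness and nondegeneracy hypothesis.

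**Key Words.** Optimal control, State constraint, Adjoint variable, Regularity condition, O-minimal structure

## 1. Introduction

The multiplier of a state constraint is in general a measure [1], so the adjoint variables may have jumps and a singular continuous part. Conditions that exclude jumps are given in [2–4]. Lipschitz continuity is known under strong convexity in the control together with independence conditions on the constraints [5, 6]; see [7] for constraints of higher order. Frankowska [8] obtained continuity, and under further hypotheses absolute continuity, from differentiability of the Hamiltonian and monotonicity of its gradient in normal directions. Without strong convexity, Arutyunov and Karamzin [9] proved Hölder continuity with exponent $1/2$ under a rank condition. This does not exclude a singular continuous part.

Nagahisa [10] allowed an arbitrary control set and assumed a uniform $L^2$ estimate for the linearized system. His Theorem 1 gives a multiplier with square integrable density and absolutely continuous adjoint variables. The estimate is infinite-dimensional, and it can fail for polynomial problems whose adjoint variables are absolutely continuous.

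We improve this theorem in three ways.

1. For the same class of problems we find the exact regularity condition, in the sense stated in the abstract. The resulting Theorem 1 contains Theorems 1 and 2 of [10] and applies to every multiplier.
2. For tame data and a compact control set, regularity has to be checked only at the times where a finite-dimensional test fails. If there are no such times, nothing else is needed (Corollary 1.1). To our knowledge this test is new, and it is the main contribution of the paper.
3. For constraints of any order, the measure has no singular continuous part if the data are tame with smooth coefficients and a pointwise uniqueness and nondegeneracy condition holds (Theorem 2). No Legendre condition is assumed.

Several ingredients are borrowed. The duality between null sets and peaking variations is analogous to Bishop's theorem [11]. The relation between $L^p$ estimates and $L^{p'}$ multipliers is familiar from exact penalization [12]. Our treatment of jumps is of the classical kind [2–4], and the change of adjoint variables in Theorem 2 is the usual one for higher-order constraints [13, 7]. Tameness has been used to construct absolutely continuous solutions of sweeping processes [14, 15], and [15] also discards the isolated times at which a curve meets a stratum.

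Section 2 contains a lemma on curves of maximizers. Section 3 states the problems and the minimum principle. Section 4 introduces the regularity conditions, and section 5 proves the theorems. Section 6 gives examples that show the role of the hypotheses.

## 2. Preliminary Results

This section collects two standard lemmas and proves the one on which the pointwise test rests. Measures are finite, non-negative and Borel. A set is $\rho$-null if it lies in a Borel set of $\rho$-measure zero.

**Lemma 1.** (i) All but countably many points of a set $K\subset R$ are limits from the right of points of $K$. After deletion of a suitable countable subset, $K$ has no isolated points.

(ii) Let $\rho,\nu$ be measures on an interval, $\rho$ without atoms. For $\rho$-almost every $\tau$ we have $\rho((\tau,t])>0$ for $t>\tau$, and
$$\lim_{t\downarrow\tau}\frac{\nu((\tau,t])}{\rho((\tau,t])}$$
equals the density at $\tau$ of the $\rho$-absolutely continuous part of $\nu$.

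Part (ii) is Lebesgue's differentiation theorem, with the distribution function of $\rho$ as the variable.

An *o-minimal structure* is a family of subsets of the spaces $R^N$ that contains the semialgebraic sets and is closed under finite unions, complements, products and projections, and whose members in $R$ are finite unions of points and intervals. Its members, and the maps whose graphs are members, are called *definable*. The semialgebraic sets form such a structure, and there is one containing all compact subanalytic sets [16].

An object described from definable ones by a finite formula with quantifiers over real numbers is definable. This applies to convex hulls, sets of minimizers, derivatives and tangent spaces. We also need the $C^1$ cell decomposition theorem [16] in the following form.

**Lemma 2.** The domain of a definable map is a finite disjoint union of definable $C^1$ submanifolds on each of which the map is of class $C^1$, and hence locally Lipschitz.

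Let $P\subset R^N$. For $\alpha\in P$, let $W(\alpha)$ be a linear subspace of the space $R^n$ of row vectors, and let $H(\alpha,\cdot)$ be a finite concave function on $R^n$. Suppose that $H$ and $\{(\alpha,\pi)\mid\pi\in W(\alpha)\}$ are definable. Denote by $M(\alpha,\pi)$ the closed convex set of maximizers of $H(\alpha,\cdot)$ on $\pi+W(\alpha)$.

**Lemma 3.** Let $a$ and $\psi$ map an open interval $O$ into $P$ and $R^n$, respectively. Suppose that
$$\psi(\tau)\in M_\tau:=M(a(\tau),\psi(\tau))\qquad\text{for all }\tau\text{ in a set }K\subset O.$$
Then all but countably many $\tau\in K$ have the following property. If $r(t)>0$ and, as $t\downarrow\tau$,
$$r(t)\to0,\qquad \frac{a(t)-a(\tau)}{r(t)}\to0,\qquad \frac{\psi(t)-\psi(\tau)}{r(t)}\to\theta\in W(a(\tau)),\tag{1}$$
then $\theta\in\operatorname{span}(M_\tau-M_\tau)$.

**Proof.** Let $\Pi(\alpha)$ be the orthogonal projector onto $W(\alpha)^\perp$. The set $M(\alpha,\pi)$ depends only on $b=(\alpha,\pi\Pi(\alpha))$. Where it is not empty, let $m(b)$ be its element of least norm, and let $S(b)$ be the orthogonal projector onto $(M-M)^\perp$. The maps $\Pi$, $m$, $S$ are definable. With $b(\tau)=(a(\tau),\psi(\tau)\Pi(a(\tau)))$ we have
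$$[\psi(\tau)-m(b(\tau))]\,S(b(\tau))=0\qquad\text{for }\tau\in K.\tag{2}$$

Apply Lemma 2 to $\Pi$ and to $(m,S)$. Split $K$ into finitely many classes according to the submanifolds that contain $a(\tau)$ and $b(\tau)$. By Lemma 1(i), for all but countably many $\tau\in K$ there are $t_k\downarrow\tau$ in the class of $\tau$.

Assume (1) at such a point and put $r_k=r(t_k)$. The local Lipschitz property gives $\Pi(a(t_k))-\Pi(a(\tau))=o(r_k)$. Since $\theta\,\Pi(a(\tau))=0$, it follows that $b(t_k)-b(\tau)=o(r_k)$. Hence the increments of $m(b)$ and $S(b)$ from $\tau$ to $t_k$ are also $o(r_k)$. Subtract (2) at $\tau$ from (2) at $t_k$ and divide by $r_k$. In the limit we get $\theta S(b(\tau))=0$, which is the assertion. □

## 3. Formulation of Optimal Control Problems

This section fixes the problems and recalls the minimum principle with measures.

Let $D\subset R^n$ be open, let $U\subset R^m$ be non-empty, and let $J$ be a bounded open interval containing $0$. Let $\Omega$ be the set of measurable essentially bounded functions $u:J\to U$. The functions $f(\xi,v,\tau)$ and $f_\xi(\xi,v,\tau)$ are continuous in $(\xi,v)$ and Borel in $\tau$. As in [10], along each $u\in\Omega$ they are bounded for $\xi$ in compact subsets of $D$. The scalar functions $g_0,h_1,\dots,h_s$ and the vector functions $g^-,g^+$ are of class $C^1$ on $D$.

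A triple $(x,u,T)$ with $T>0$ and $u\in\Omega$ is *feasible* if
$$\dot x=f(x,u,\tau),\qquad h_j(x(\tau))\le0\ \text{ on }[0,T],\qquad g^-(x(0))\le0,\qquad g^+(x(T))\le0 .$$

(OCP) *Minimize $g_0(x(T))$ over the feasible triples, with $T$ free or prescribed.*

(TOCP) *Minimize $T$ over the feasible triples.*

Fix a feasible triple $(\hat x,\hat u,\hat T)$ and put $I=[0,\hat T]$. The function $\hat x$ is Lipschitz. We write
$$\hat f_\xi(\tau)=f_\xi(\hat x(\tau),\hat u(\tau),\tau),\qquad \nabla h_j(\tau)=[h_j]_\xi(\hat x(\tau)),$$
$$C_j=\{\tau\in I\mid h_j(\hat x(\tau))=0\},\qquad A(\tau)=\{j\mid\tau\in C_j\}.$$
Gradients are row vectors. A *contact time* is a time with $A(\tau)\ne\varnothing$.

Let $\mathscr K$ be the convex cone of all solutions on $I$, with arbitrary initial value, of
$$\dot{\tilde x}=\hat f_\xi\tilde x+E,\qquad E(\tau)=\sum_i c_i\,[f(\hat x,u_i,\tau)-f(\hat x,\hat u,\tau)],$$
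where the sum is finite, $c_i\ge0$ and $u_i\in\Omega$. This is the cone generated by the set $Q(\hat x,\hat u,\hat T)$ of [10].

An *adjoint pair* $(\psi,\mu)$ consists of measures $\mu=(\mu_1,\dots,\mu_s)$ on $I$, with $\mu_j$ carried by $C_j$, and a row vector function $\psi$ of bounded variation. The function $\psi$ is right-continuous on $[0,\hat T)$ and left-continuous at $\hat T$, and
$$d\psi=-\psi\hat f_\xi\,d\tau-\sum_j\nabla h_j\,d\mu_j\qquad\text{on }(0,\hat T),\tag{3}$$
$$\psi(\tau)f(\hat x(\tau),\hat u(\tau),\tau)=\min_{v\in U}\psi(\tau)f(\hat x(\tau),v,\tau)\qquad\text{for almost all }\tau.\tag{4}$$
We put $|\mu|=\sum_j\mu_j$.

A *multiplier* is an adjoint pair together with $\eta=(\eta_0,\eta^-,\eta^+)\ge0$ such that $(\eta,\mu)\ne0$,
$$\eta^-g^-(\hat x(0))=\eta^+g^+(\hat x(\hat T))=0,$$
and
$$\psi(0)=-\Gamma-\sum_j\mu_j(\{0\})\nabla h_j(0),\qquad \psi(\hat T)=\Delta+\sum_j\mu_j(\{\hat T\})\nabla h_j(\hat T).\tag{5}$$
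Here $\Gamma=\eta^-g^-_\xi(\hat x(0))$ and $\Delta=\eta_0[g_0]_\xi(\hat x(\hat T))+\eta^+g^+_\xi(\hat x(\hat T))$. For (TOCP) we set $\eta_0=0$.

**Lemma 4.** Let $\Gamma,\Delta$ be any row vectors, and let $\mu_j$ be measures carried by $C_j$. Then
$$\Gamma\tilde x(0)+\Delta\tilde x(\hat T)+\sum_j\int_I\nabla h_j\,\tilde x\,d\mu_j\ge0\qquad\text{for all }\tilde x\in\mathscr K\tag{6}$$
if and only if there is an adjoint pair $(\psi,\mu)$ satisfying (5). Moreover, every adjoint pair satisfies, with $c=\max\{|\psi(0)|,|\psi(\hat T)|\}$,
$$\sum_j\int_{(0,\hat T)}\nabla h_j\,\tilde x\,d\mu_j\ge-c\,\big(|\tilde x(0)|+|\tilde x(\hat T)|\big)\qquad\text{for all }\tilde x\in\mathscr K.\tag{7}$$

**Proof.** For any solution $\psi$ of (3), integration by parts gives
$$\psi(\hat T)\tilde x(\hat T)-\psi(0)\tilde x(0)+\sum_j\int_{(0,\hat T)}\nabla h_j\,\tilde x\,d\mu_j=\int_I\psi E\,d\tau .$$
The right side is non-negative for all $E$ exactly when (4) holds. To see the pointwise condition, use controls equal to $v$ on a measurable set and to $\hat u$ elsewhere, with $v$ in a countable dense subset of $U$. This proves (7).

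Now let $\psi$ solve (3) with the terminal value in (5). The left side of (6) equals
$$\Big[\psi(0)+\Gamma+\sum_j\mu_j(\{0\})\nabla h_j(0)\Big]\tilde x(0)+\int_I\psi E\,d\tau.$$
Since $\tilde x(0)$ is arbitrary and independent of $E$, the equivalence follows. □

**Lemma 5.** Every optimal solution of (OCP) or (TOCP) has a multiplier.

**Proof.** This is the classical minimum principle, and we recall the argument. By Gamkrelidze's approximation lemma ([17]; see [10, Lemma 2]), each $\tilde x\in\mathscr K$ is a uniform limit of $(x_\varepsilon-\hat x)/\varepsilon$ as $\varepsilon\downarrow0$, where the $x_\varepsilon$ are trajectories of the system.

Consider the derivatives in the direction $\tilde x$ of the active endpoint constraints and, for (OCP), of $g_0$, together with the functions $\nabla h_j\tilde x$ on $C_j$. They cannot all be strictly negative. Otherwise $x_\varepsilon$ would satisfy all constraints strictly for small $\varepsilon$. It would then lower the cost in (OCP), or remain feasible on a shorter interval in (TOCP).

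Separating the image of $\mathscr K$ from the open cone of strictly negative elements gives $(\eta,\mu)\neq0$ satisfying (6). Now apply Lemma 4. □

## 4. Regularities of a Feasible Solution

In this section we define the pointwise test and the weak form of regularity, and show what each says about adjoint pairs.

**Definition 1.** A time in $(0,\hat T)$ is *tame* if $U$ is compact and, on an open interval $O$ containing that time,
$$f(\hat x(\tau),v,\tau)=F(a(\tau),v),\qquad \nabla h_j(\tau)=G_j(a(\tau))\qquad(v\in U,\ j=1,\dots,s).$$
Here $a:O\to P\subset R^N$ is absolutely continuous, $F$ is continuous on $P\times U$, and $F,G_1,\dots,G_s$ are definable in one o-minimal structure.

All times are tame in each of the following cases.

- The functions $f$ and $h_j$ are real analytic and $U$ is compact and subanalytic. Take $a(\tau)=(\hat x(\tau),\tau)$.
- The set $U$ is compact and semialgebraic, $f$ is a polynomial in $v$ with coefficients locally Lipschitz in $(\xi,\tau)$, and the $[h_j]_\xi$ are locally Lipschitz. Let $a$ list these coefficients and gradients along $\hat x$.

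At a tame time, let $V(\tau)=\operatorname{co}f(\hat x(\tau),U,\tau)$. For $w\in V(\tau)$ put
$$N(\tau,w)=\{\pi\mid\pi(w'-w)\ge0\text{ for all }w'\in V(\tau)\},$$
$$L(\tau,w)=\{d\mid\pi d=0\text{ for all }\pi\in N(\tau,w)\}.$$
By the bipolar theorem, $L(\tau,w)$ is the largest linear subspace of the tangent cone to $V(\tau)$ at $w$.

Let $D^+(\tau)$ and $D^-(\tau)$ be the sets of cluster points of $(\hat x(t)-\hat x(\tau))/(t-\tau)$ as $t\downarrow\tau$ and $t\uparrow\tau$, respectively. They are non-empty. They lie in $V(\tau)$, because $V$ is continuous with compact convex values.

**Definition 2.** A tame time $\tau$ is *transversal* if, for every $w\in D^+(\tau)\cup D^-(\tau)$, there is $d\in L(\tau,w)$ such that
$$\nabla h_j(\tau)\,d<0\qquad\text{for all }j\in A(\tau)\text{ with }\nabla h_j(\tau)\,w=0.\tag{8}$$

This is a Mangasarian–Fromovitz form of the nondegeneracy condition of conic programming [18]. It involves no multiplier. For a single constraint, it holds at a tame time in either of two simple cases:

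- $V(\tau)$ has a $C^1$ relative boundary and $\nabla h_1(\tau)$ takes both signs on $V(\tau)$;
- $V(\tau)$ is a polytope with no vertex in the kernel of $\nabla h_1(\tau)$.

**Definition 3.** (i) The solution is *weakly regular* if the following holds for every compact set $K\subset(0,\hat T)$ of Lebesgue measure zero that contains no transversal time. For each $\varepsilon>0$ there is $\tilde x\in\mathscr K$ such that, for all $j$,
$$|\tilde x(0)|+|\tilde x(\hat T)|\le\varepsilon,\qquad \nabla h_j\tilde x\le\varepsilon\ \text{ on }C_j,\qquad \nabla h_j\tilde x\le-1\ \text{ on }C_j\cap K.\tag{9}$$

(ii) Let $1\le p<\infty$. The solution is *$p$-regular* if there is $\beta>0$ such that, for each $s$-vector polynomial $z$, some $\tilde x\in\mathscr K$ satisfies
$$\nabla h_j\tilde x\le z_j\ \text{ on }C_j\text{ for all }j,\qquad |\tilde x(0)|+|\tilde x(\hat T)|\le\beta\big(|z(0)|+|z(\hat T)|+\|z\|_{L^p}\big).$$

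Definition 3 does not require tameness. If no time is tame, (9) is simply required for all compact null sets.

A solution that is regular in the sense of [10, Definition 1] is $2$-regular. Indeed, inequality (28) of [10] restricted to $C_j$ is the first condition in (ii). Inequality (29) of [10] implies the second, and in addition bounds $\|\tilde x\|_{L^2}$.

**Lemma 6.** Let $K\subset(0,\hat T)$ be compact. Then (9) is solvable for every $\varepsilon>0$ if and only if $|\mu|(K)=0$ for every adjoint pair.

**Proof.** Inserting a solution of (9) in (7) gives $|\mu|(K)\le\varepsilon(|\mu|(I)+c)$. This proves one implication.

Suppose that (9) has no solution for some $\varepsilon\in(0,1]$. In $R^n\times R^n\times\prod_jC(C_j)$, the convex cone
$$\{(\tilde x(0),\tilde x(\hat T),(\nabla h_j\tilde x)_j)\mid\tilde x\in\mathscr K\}$$
does not meet the non-empty open convex set
$$\mathscr O=\{(\xi,\xi',z)\mid |\xi|+|\xi'|<\varepsilon,\ z_j<\varepsilon\text{ on }C_j,\ z_j<-1\text{ on }C_j\cap K\}.$$
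Hence some non-zero functional $\Gamma\xi+\Delta\xi'+\sum_j\int z_j\,d\mu_j$ is non-negative on the cone and non-positive on $\mathscr O$. The $\mu_j$ are non-negative, because $\mathscr O$ is stable under decreasing $z$. By Lemma 4, $\mu$ belongs to an adjoint pair.

Assume that $|\mu|(K)=0$. Take $z_j=\varepsilon/2-2\chi_k$, where the continuous functions $\chi_k$ decrease to the indicator function of $K$. In the limit,
$$\Gamma\xi+\Delta\xi'+\tfrac\varepsilon2|\mu|(I)\le0\qquad\text{whenever }|\xi|+|\xi'|<\varepsilon.$$
This forces the functional to vanish, a contradiction. □

**Lemma 7.** Let $(\psi,\mu)$ be an adjoint pair, let $\tau$ be tame, and let $w_\pm\in D^\pm(\tau)$. Then
$$\psi(\tau\pm0)\in N(\tau,w_\pm),\qquad \nabla h_j(\tau)w_+\le0\le\nabla h_j(\tau)w_-\quad\text{for }j\in A(\tau).\tag{10}$$
If $\tau$ is transversal, then $|\mu|(\{\tau\})=0$.

**Proof.** Fix $v\in U$. By (4), $\psi(\sigma)[f(\hat x(\sigma),v,\sigma)-\dot{\hat x}(\sigma)]\ge0$ almost everywhere. Average this between $\tau$ and $t$, and let $t\to\tau$ along a sequence that defines $w_\pm$. This gives the first relation in (10). The second holds because $h_j(\hat x(\cdot))$ has a maximum at $\tau$.

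Put $\psi_\pm=\psi(\tau\pm0)$ and $\theta=\psi_--\psi_+=\sum_j\mu_j(\{\tau\})\nabla h_j(\tau)$. By (10), the numbers $\psi_-(w_+-w_-)$ and $\psi_+(w_--w_+)$ are non-negative, while their sum $\theta w_+-\theta w_-$ is non-positive. So both numbers vanish, and $\theta w_+=0$.

Consequently $\psi_-$ and $\psi_+$ both lie in $N(\tau,w_+)$, and $\nabla h_j(\tau)w_+=0$ whenever $\mu_j(\{\tau\})>0$. Take $d$ from (8) for $w_+$. Then $\theta d=0$, which is possible only if all $\mu_j(\{\tau\})$ vanish. □

**Lemma 8.** Let $(\psi,\mu)$ be an adjoint pair, and let $\rho$ be the singular continuous part of $|\mu|$. Then the set of transversal times is $\rho$-null.

**Proof.** Countably many intervals $O$ as in Definition 1 cover the tame times, and $\rho$ is carried by the contact times. So it suffices to fix $O$ and a non-empty index set $A$, and to consider the set $K_0$ of transversal $\tau\in O$ with $A(\tau)=A$. By Lemma 7, $\psi$ is continuous at these times. Let $K$ consist of the points of $K_0$ that are limits from the right of points of $K_0$. The set $K_0\setminus K$ is countable.

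We shall apply Lemma 3 with
$$H(\alpha,\pi)=\min_{v\in U}\pi F(\alpha,v),\qquad W(\alpha)=\operatorname{span}\{G_j(\alpha)\mid j\in A\}.$$

Let $\tau\in K$. Difference quotients of $\hat x$ along $K_0$ yield $w\in D^+(\tau)$ with $\nabla h_j(\tau)w=0$ for all $j\in A$. By (10), every $\pi\in\psi(\tau)+W(a(\tau))$ satisfies
$$H(a(\tau),\pi)\le\pi w=\psi(\tau)w=H(a(\tau),\psi(\tau)).$$
Therefore $\psi(\tau)\in M_\tau$ and $M_\tau\subset N(\tau,w)$. By (8), there is a vector $d$, depending on $\tau$, such that
$$\pi d=0\ \text{ for all }\pi\in M_\tau,\qquad \nabla h_j(\tau)d<0\ \text{ for all }j\in A.\tag{11}$$

Put $r(t)=\rho((\tau,t])$. The measures $d\sigma$ and $|\dot a|\,d\sigma$ are singular with respect to $\rho$. By Lemma 1(ii), at $\rho$-almost every $\tau\in K$ we have, as $t\downarrow\tau$,
$$\frac{t-\tau}{r(t)}\to0,\qquad\frac{a(t)-a(\tau)}{r(t)}\to0,\qquad\frac{\mu_j((\tau,t])}{r(t)}\to\theta_j\ge0,\qquad\sum_j\theta_j=1 .$$
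For $j\notin A$ the measure $\mu_j$ vanishes near $\tau$, so $\theta_j=0$. By (3) and the continuity of $\nabla h_j$, (1) holds with
$$\theta=-\sum_{j\in A}\theta_j\nabla h_j(\tau).$$

Now (11) gives $\theta d>0$, and hence $\theta\notin\operatorname{span}(M_\tau-M_\tau)$. By Lemma 3 this can happen at only countably many $\tau\in K$. Since $\rho$ has no atoms, $K_0$ is $\rho$-null. □

## 5. Necessary Conditions for Optimal Solutions

We now prove the main theorem and its pointwise corollary, and then treat constraints of higher order.

**Theorem 1.** Let $(\hat x,\hat u,\hat T)$ be an optimal solution of (OCP) or (TOCP). Then it has a multiplier, and the following statements hold.

(a) Suppose that the solution is weakly regular. Then for every adjoint pair, and so for every multiplier, there are integrable functions $\lambda_j\ge0$ with $\lambda_j(\tau)h_j(\hat x(\tau))=0$ and $d\mu_j=\lambda_j\,d\tau$ on $(0,\hat T)$. The function $\psi$ is absolutely continuous on the whole of $I$, and
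$$\dot\psi=-\psi\hat f_\xi-\sum_j\lambda_j\nabla h_j\qquad\text{almost everywhere}.$$

(b) If the solution is not weakly regular, there is an adjoint pair whose measure is not absolutely continuous on $(0,\hat T)$.

(c) If the solution is $p$-regular, then it is weakly regular. In this case $\lambda_j\in L^{p'}$, where $1/p+1/p'=1$, and $\eta\ne0$ for every multiplier.

**Proof.** A multiplier exists by Lemma 5.

(a) By Lemmas 7 and 8, the singular part of $|\mu|$ on $(0,\hat T)$ is carried by a Borel set $Z\subset(0,\hat T)$ of Lebesgue measure zero that contains no transversal time. By weak regularity and Lemma 6, $|\mu|(K)=0$ for every compact $K\subset Z$. Inner regularity gives $|\mu|(Z)=0$. The remaining assertions follow from (3).

(b) Apply Lemma 6 to a compact null set for which (9) fails.

(c) By (7), every adjoint pair and every polynomial $z$ satisfy
$$\sum_j\int_{(0,\hat T)}z_j\,d\mu_j\ge-c\beta\big(|z(0)|+|z(\hat T)|+\|z\|_{L^p}\big).$$
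By uniform approximation this holds for all continuous $z$. Apply it to $\pm z$, with $z$ vanishing at both ends. Then $\mu$ defines a bounded functional on $L^p$, so it has a density in $L^{p'}$ on $(0,\hat T)$. Weak regularity follows from (b).

Finally, $z=(-1,\dots,-1)$ provides $\tilde x\in\mathscr K$ with $\nabla h_j\tilde x\le-1$ on $C_j$. If a multiplier had $\eta=0$, then (6) would give $\mu=0$, which is excluded. □

The case $p=2$ gives Theorems 1 and 2 of [10]. The numbers $\lambda_j(0)$ and $\lambda_j(\hat T)$ of that paper are the atoms in (5).

**Corollary 1.1.** Let $(\hat x,\hat u,\hat T)$ be an optimal solution of (OCP) or (TOCP), and suppose that every contact time in $(0,\hat T)$ is transversal. Then the conclusion of Theorem 1(a) holds. If in addition $0$ and $\hat T$ are not contact times, then $\eta\ne0$ for every multiplier.

**Proof.** The sets $K$ of Definition 3(i) contain no contact time, so $\tilde x=0$ solves (9). This proves the first assertion.

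For the second we use a standard normality argument. Suppose that $\eta=0$. Then $\mu\ne0$ and $\psi(0)=0$. The least point $\tau_0$ of the support of $|\mu|$ lies in $(0,\hat T)$ and is transversal.

Take $w\in D^-(\tau_0)$ and $d$ as in (8). The vector $-d$ is tangent to $V(\tau_0)$ at $w$. Together with (10), this yields $\bar w\in V(\tau_0)$ with $\nabla h_j(\tau_0)\bar w>0$ for all $j\in A(\tau_0)$. Choose $\bar w(t)\in V(t)$ tending to $\bar w$ as $t\downarrow\tau_0$.

Put $m_j(t)=\mu_j((\tau_0,t])$ and $r=\sum_jm_j$, so that $r(t)>0$ for $t>\tau_0$. Since $\psi(\tau_0)=0$, equation (3) and Gronwall's inequality give
$$\psi(t)=-\sum_jm_j(t)\nabla h_j(t)+o(r(t)).$$
By (4), $\psi\dot{\hat x}\le\psi\bar w(t)$. Hence, for almost all $t>\tau_0$ near $\tau_0$,
$$\sum_jm_j(t)\,\frac{d}{dt}h_j(\hat x(t))>0 .$$
Integrate by parts and use that $\mu_j$ is carried by $C_j$. We obtain $\sum_jm_j(t)h_j(\hat x(t))>0$, which contradicts feasibility. □

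We turn to constraints of higher order, for which jumps do occur. We make two assumptions.

(H1) The set $U$ is compact, and $f(\xi,v,\tau)=F(a(\xi,\tau),v)$ for $(\xi,\tau)$ near the graph of $\hat x$. Here $a$ is a $C^\infty$ map into an open set $P$, $F$ is definable, and $F$, $F_\alpha$ are continuous on $P\times U$.

(H2) For each $j$ there are an integer $q_j\ge1$ and $C^\infty$ functions $h_j^0=h_j,\ h_j^1,\dots,h_j^{q_j-1}=:\kappa_j$ such that
$$[h_j^i]_\xi(\xi)f(\xi,v,\tau)=h_j^{i+1}(\xi)\qquad\text{identically, for }0\le i<q_j-1.$$

We write $\nabla$ and $\nabla^2$ for gradients and Hessians evaluated at $\hat x(\tau)$. Let $(\psi,\mu)$ be an adjoint pair, and let $\tau\in(0,\hat T)$ not be an atom of $|\mu|$. Take the convex hull of the points
$$\big(f(\hat x(\tau),v,\tau),\ \psi(\tau)f_\xi(\hat x(\tau),v,\tau)\big),$$
where $v$ runs over the minimizers of $\psi(\tau)f(\hat x(\tau),\cdot,\tau)$. Let $\Xi(\tau)$ be the set of its elements $(w,\omega)$ with $\nabla\kappa_j\,w=0$ for all $j\in A(\tau)$.

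We call $\tau$ *simple* if $\Xi(\tau)$ has at most one element $(w,\omega)$ and, when this element exists, the map $d\mapsto(\nabla\kappa_j\,d)_{j\in A(\tau)}$ sends $L(\tau,w)$ onto $R^{A(\tau)}$. The first requirement holds, for instance, when the minimizer is unique, however degenerate the minimum may be.

**Theorem 2.** Assume (H1) and (H2), and let $(\psi,\mu)$ be an adjoint pair. Then the set of simple times is null for the singular continuous part of $|\mu|$. In particular, if all but countably many contact times are simple, each $\mu_j$ is the sum of an absolutely continuous measure and countably many atoms. In that case $\psi$ is absolutely continuous if and only if it is continuous.

**Proof.** Fix a non-empty index set $A$ and an interval $O=(\sigma,\sigma')\subset(0,\hat T)$ with rational endpoints on which $\mu_j=0$ for $j\notin A$. It suffices to treat the set $K$ of simple $\tau\in O$ with $A(\tau)=A$. Deleting a countable set, we may assume that $K$ has no isolated points. Below, $j$ ranges over $A$.

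The function $h_j(\hat x)$ vanishes on $K$. Repeated differentiation along $K$ shows that $\kappa_j(\hat x)$ vanishes there too.

*Step 1: change of variables.* Put
$$\nu_j^0(\tau)=-\mu_j((\sigma,\tau]),\qquad \nu_j^i(\tau)=-\int_\sigma^\tau\nu_j^{i-1}\,dt,\qquad y_j=\nu_j^{q_j-1},$$
$$\pi=\psi-\sum_j\sum_{i<q_j-1}\nu_j^i\nabla h_j^i,\qquad \zeta=\pi-\sum_jy_j\nabla\kappa_j .$$
Differentiating (H2) with respect to $\xi$ gives, for every $v$,
$$\nabla h_j^i\,f_\xi=\nabla h_j^{i+1}-{}^t\!f\,\nabla^2h_j^i\qquad(i<q_j-1).\tag{12}$$
By (3) and (12), the measure terms in $d\zeta$ cancel. Thus $\zeta$ is Lipschitz, and
$$\dot\zeta=-\pi\hat f_\xi-\sum_jy_j\,{}^t\dot{\hat x}\,\nabla^2\kappa_j .\tag{13}$$

By (H2), $\pi f$ and $\psi f$ have the same minimizers in $v$. By (12), $(f,\pi f_\xi)$ is the image of $(f,\psi f_\xi)$ under an affine bijection that does not depend on $v$ and preserves the first component. So we may form $\Xi(\tau)$ with $\pi$ in place of $\psi$, and the times in $K$ remain simple.

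*Step 2: derivatives along $K$.* Let $\tau\in K$. Both $\pi$ and $y$ are continuous at $\tau$. By (4) and the compactness of $U$, the essential cluster values of $\hat u$ at $\tau$ minimize $\pi(\tau)f(\hat x(\tau),\cdot,\tau)$.

Consider the averages of $(\dot{\hat x},\pi\hat f_\xi)$ between $\tau$ and $t$, as $t\to\tau$ in $K$. Since $\kappa_j(\hat x)=0$ on $K$, every cluster point of these averages lies in $\Xi(\tau)$. So the averages converge to the unique element $(w,\omega)$ of $\Xi(\tau)$. By (13), $(\hat x,\zeta)$ has at $\tau$ the derivative along $K$
$$\Big(w,\ -\omega-\sum_jy_j\,{}^tw\,\nabla^2\kappa_j\Big).\tag{14}$$

Next, $y(\tau)$ is the unique maximizer of
$$\Phi(y')=\min_{v\in U}\Big(\zeta(\tau)+\sum_jy_j'\nabla\kappa_j\Big)f(\hat x(\tau),v,\tau).$$
Indeed, $\Phi(y')\le\zeta(\tau)w=\Phi(y(\tau))$. In case of equality, both $\pi(\tau)$ and $\zeta(\tau)+\sum_jy_j'\nabla\kappa_j$ lie in $N(\tau,w)$. Their difference then vanishes on $L(\tau,w)$, and the surjectivity assumption gives $y'=y(\tau)$.

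Let $b^l(\tau)$ list $\zeta(\tau)$ and all partial derivatives of order at most $l$ of $a$ and of the $\kappa_j$ at $(\hat x(\tau),\tau)$. Each $b^l$ is Lipschitz. We have just shown that, on $K$, $y$ is a definable function of $b^1$. The same is then true of $\pi$ and, since $f_\xi=F_\alpha a_\xi$, of $(w,\omega)$. By (14) and the chain rule, the derivative of $b^l$ along $K$ has the form $X_l(b^{l+2})$ with $X_l$ definable.

*Step 3: descent to $\nu_j^0$.* Call a function *elementary* if $K$, apart from a countable set, is a finite union of sets on each of which the function equals $m(b^l)$ for some $l$ and some definable $m$. By Step 2, $\nu_j^{q_j-1}$ is elementary.

Suppose that $\nu_j^i$ is elementary and $i\ge1$. By Lemma 2 we can refine the pieces so that, on each of them, $b^l$ lies in one definable submanifold $S$ on which $m$ is of class $C^1$. All but countably many points $\tau$ of a piece are non-isolated in that piece. At such a point $X_l(b^{l+2}(\tau))$ is tangent to $S$. Also $\nu_j^i$ is differentiable at $\tau$, because $\nu_j^{i-1}$ is continuous there. Differentiation along the piece gives
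$$-\nu_j^{i-1}(\tau)=d(m|_S)(b^l(\tau))\,X_l(b^{l+2}(\tau)).$$
The right side is a definable function of $b^{l+2}(\tau)$, so $\nu_j^{i-1}$ is elementary. By induction, $\nu_j^0$ is elementary.

Apply Lemmas 2 and 1(i) once more, and recall that $b^l$ is Lipschitz. We find that
$$\liminf_{t\downarrow\tau}\frac{\mu_j((\tau,t])}{t-\tau}<\infty$$
for all but countably many $\tau\in K$. By Lemma 1(ii), this quotient tends to infinity almost everywhere with respect to the singular continuous part of $\mu_j$. Hence $K$ is null for that part. The last two assertions follow from this and (3). □

## 6. Examples and Concluding Remarks

In this section we compare the results with [10] and examine their hypotheses.

**Example 1.** The example of [10] has $\dot x_1=x_2$, $\dot x_2=u$, $|u|\le1$ and $|x_2|\le1$. Here $V(\tau)=\{\hat x_2(\tau)\}\times[-1,1]$. A velocity tangent to the constraint is the midpoint of this segment, so (8) holds with $d=\pm{}^t(0,1)$. Corollary 1.1 therefore applies, and no variations have to be constructed.

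**Example 2.** Prescribe $T=2$ and let $U=[-2,2]$. Let $\varphi$ be continuous and strictly increasing on $U$, with $\varphi(\pm1)=\pm1$. Let $\ell$ be continuous and convex on $\varphi(U)$ and differentiable at $\pm1$. Consider (OCP) with
$$\dot x_1=\varphi(u)+\tau-1,\qquad\dot x_2=\ell(\varphi(u)),\qquad h_1=-\xi_1,$$
$$g^-=\ell'(1)\xi_1-\xi_2,\qquad g_0=\xi_2-\ell'(-1)\xi_1 .$$
Put $\hat u(\tau)=\varphi^{-1}(1-\tau)$ and $\hat x(0)=0$, so that $\hat x_1\equiv0$. Let $\gamma$ be the measure $-d[\ell'(1-\tau)]$ on $(0,2)$.

Integrating the inequality $\ell(\varphi(u))\ge\ell(1-\tau)+\ell'(1-\tau)\dot x_1$ gives
$$g_0(x(2))\ge g_0(\hat x(2))-g^-(x(0))+\int x_1\,d\gamma .$$
So $\hat x$ is optimal. Conditions (3)–(5) force $\psi=\eta_0(-\ell'(1-\tau),1)$, $\eta^-=\eta_0$ and $\mu=\eta_0\gamma$. Thus the multiplier is unique up to a positive factor. If $\ell$ is differentiable at $1-\tau$, then (8) holds with $d={}^t(1,\ell'(1-\tau))$.

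(a) *Only integrability can be asserted.* Take $\varphi(v)=v^k$ and $\ell(\varphi(v))=v^{k+1}$, with $k\ge3$ odd. The data are polynomial, and all times in $(0,2)$ are transversal. The density of $\gamma$ is a multiple of $|1-\tau|^{1/k-1}$, which belongs to $L^r$ only for $r<k/(k-1)$. So the solution is not regular in the sense of [10], and no exponent $r>1$ can replace $1$ in Corollary 1.1. At $\tau=1$ we have $f_v=0$, and the Hamiltonian has zero second derivative in $v$. Thus the usual rank condition and the strengthened Legendre condition both fail.

(b) *Inward and outward velocities do not suffice.* Take $\varphi(v)=v$ and $\ell(w)=|w|$. Each $V(\tau)$ contains strictly inward and strictly outward velocities. Yet $\gamma$ is an atom at $\tau=1$, the only time in $(0,2)$ that is not transversal.

(c) *Tameness cannot be replaced by $C^\infty$ smoothness.* Let $\mathscr C$ be the middle-thirds Cantor set of $[-1,1]$, and let $c$ be its Cantor function, extended by constants. Let $\chi\ge0$ be a $C^\infty$ function vanishing exactly on $\mathscr C$, with $\int_{-1}^1\chi=2$. Put
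$$\varphi(v)=-1+\int_{-1}^v\chi,\qquad\ell'=c\circ\varphi^{-1}.$$
The derivative of $\ell\circ\varphi$ is $c\chi$. This function is of class $C^\infty$, because $c$ is bounded and locally constant off $\mathscr C$, and all derivatives of $\chi$ vanish on $\mathscr C$. So the data are $C^\infty$. Since $\ell$ is of class $C^1$, (8) holds at every time. But $\gamma$ is non-zero, has no atoms, and is carried by the Lebesgue null set $1-\varphi(\mathscr C)$.

**Example 3.** Condition (8) is exact for systems with frozen data. Let $V$ be compact and convex, let $w\in V$, and let $e_j$ be row vectors with $e_jw=0$. Write $N$ and $L$ for the cone and the subspace of section 4 at $w$. Suppose that no $d\in L$ satisfies $e_jd<0$ for all $j$.

By Gordan's theorem, some combination $\theta=\sum_j\theta_je_j$, with $\theta_j\ge0$ not all zero, lies in $\operatorname{span}N$. Consider the system $\dot x=u\in V$ with constraints $e_jx\le0$ and the trajectory $\hat x(\tau)=\tau w$. Take $\pi_0$ in the relative interior of $N$. Then
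$$\psi(\tau)=\pi_0-\gamma((0,\tau])\,\theta,\qquad \mu_j=\theta_j\gamma$$
is an adjoint pair for every measure $\gamma$ on $(0,\hat T)$ of small mass, singular or not.

**Example 4.** The uniqueness requirement in Theorem 2 cannot be omitted. Let
$$\dot x=(x_2,\ u_1,\ u_2,\ x_3u_1),\qquad U=[-2,2]^2,\qquad h_1=-\xi_1,$$
so that $q_1=2$. Let $c$ be the Cantor function on $[0,1]$, and put $\hat u=(0,c)$ and $\hat x(0)=0$. Then $\psi=(c,-\hat x_3,0,1)$ and $\mu=dc$ form an adjoint pair. The surjectivity requirement holds, but $\Xi(\tau)$ is a segment.

We close with the limits of the results. The converse in Theorem 1(b) concerns all adjoint pairs, that is, all choices of endpoint functions. A particular cost may still have an absolutely continuous multiplier when weak regularity fails. Also, under the hypotheses of [5–7], those papers give Lipschitz continuity, which is more than we obtain. Example 2(a) shows that no such conclusion is possible under transversality alone.

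## References

[1] A.Ya. Dubovitskii and A.A. Milyutin, *Extremum problems in the presence of restrictions*, USSR Comput. Math. Math. Phys. 5 (1965), no. 3, 1–80.

[2] H. Maurer, *On optimal control problems with bounded state variables and control appearing linearly*, SIAM J. Control Optim. 15 (1977), 345–362.

[3] A.P. Afanas'ev, V.V. Dikusar, A.A. Milyutin and S.A. Chukanov, *A necessary condition in optimal control* (Nauka, Moscow, 1990), in Russian.

[4] A.V. Arutyunov, D.Yu. Karamzin and F.L. Pereira, *Conditions for the absence of jumps of the solution to the adjoint system of the maximum principle for optimal control problems with state constraints*, Trudy Inst. Mat. Mekh. UrO RAN 20 (2014), no. 4, 29–37.

[5] W.W. Hager, *Lipschitz continuity for constrained processes*, SIAM J. Control Optim. 17 (1979), 321–338.

[6] G.N. Galbraith and R.B. Vinter, *Lipschitz continuity of optimal controls for state constrained problems*, SIAM J. Control Optim. 42 (2003), 1727–1744.

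[7] J.F. Bonnans, *Lipschitz solutions of optimal control problems with state constraints of arbitrary order*, Ann. Acad. Rom. Sci. Ser. Math. Appl. 2 (2010), 78–98.

[8] H. Frankowska, *Regularity of minimizers and of adjoint states in optimal control under state constraints*, J. Convex Anal. 13 (2006), 299–328.

[9] A.V. Arutyunov and D.Yu. Karamzin, *On some continuity properties of the measure Lagrange multiplier from the maximum principle for state constrained problems*, SIAM J. Control Optim. 53 (2015), 2514–2540.

[10] Y. Nagahisa, *Necessary conditions for optimal solution of control problems with state-variable inequality constraints*, Yamaguchi University, received November 2001.

[11] E. Bishop, *A general Rudin–Carleson theorem*, Proc. Amer. Math. Soc. 13 (1962), 140–143.

[12] M.V. Dolgopolik, *Exact penalty functions for optimal control problems II: Exact penalisation of terminal and pointwise state constraints*, arXiv:1909.09886.

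[13] D.H. Jacobson, M.M. Lele and J.L. Speyer, *New necessary conditions of optimality for control problems with state-variable inequality constraints*, J. Math. Anal. Appl. 35 (1971), 255–284.

[14] A. Daniilidis and D. Drusvyatskiy, *Sweeping by a tame process*, arXiv:1412.8581.

[15] M. Bivas and N. Ribarska, *Projection process with definable right-hand side*, arXiv:1711.03315.

[16] L. van den Dries and C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J. 84 (1996), 497–540.

[17] R.V. Gamkrelidze, *On some extremal problems in the theory of differential equations with applications to the theory of optimal control*, SIAM J. Control 3 (1965), 106–128.

[18] J.F. Bonnans and A. Shapiro, *Perturbation analysis of optimization problems* (Springer, New York, 2000).
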